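# Actionable Inference: When a Confidence Bound Certifies a Decision

Claude

*Autonomous unpublished manuscript*

**Abstract.** A study may establish that some action has low loss without revealing which one. I ask when such a finding can be turned into a certified decision, that is, a named action with a frequentist guarantee on its loss. For i.i.d. data from a convex model, with mixed actions and expected losses, the answer depends on whether the finding survives *drift*, in which the sampling distribution moves within the null in response to past data. Every drift-proof test that a good action exists can be completed with a certified action, on the same data and at the same level. For bounded losses, certificates and drift-proof confidence bounds on the optimal loss are equivalent, up to doubling the sample size and error probabilities and a dimension-free $O(n^{-1/2})$ term. On a sample space with $d+1$ points, a bound from $n$ observations that tolerates $b$ nats of drift is itself a certificate, at nearly its nominal level, for an action learned from $O\big(n+n\sqrt{d/(1+b)}\big)$ further observations. A treatment-targeting problem shows that the square-root factor cannot be improved.

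## 1. Introduction

Many empirical findings assert that a good decision exists. A joint test shows that at least one of several programs helps. An estimate of effect heterogeneity shows that targeting could raise welfare. A decision-maker, however, needs to be told what to do.

Andrews and Chen (2025) formalize what she needs as a *P-certified decision*: an action $\delta(Y)$ and a number $R(Y)$ such that
$$P_\theta\{L(\delta(Y),\theta)\le R(Y)\}\ge 1-\alpha\quad\text{for all }\theta. \tag{1}$$
They show that nothing is lost by obtaining such pairs from minimax decisions over confidence sets, the "as-if" decisions of Manski (2021). When the parameter is scalar and the loss is monotone, they also show that an optimal confidence bound yields an optimal certificate.

Beyond that case, their results do not say which inferences can serve as certificates. Write $V(\theta)=\min_a L(a,\theta)$ for the optimal loss. Every certificate is an upper confidence bound for $V(\theta)$. Bastani, Bastani and Chen (2026) likewise reduce detecting an improving policy to finding one. The reverse direction can fail, since the quality of the best predictor can sometimes be estimated from far too few observations to learn it (Kong and Valiant, 2018).

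This paper identifies when the reverse direction holds and what it costs when it fails. Suppose Nature may choose a new distribution before each observation, after seeing the earlier ones, but must stay within the null hypothesis that no action is good. Call a procedure *drift-proof* if it remains valid. I work throughout with convex models and convex action sets.

First, drift-proof evidence can be acted on at no statistical cost. Whenever a drift-proof test rejects the null that every action has loss above $C$, one can name an action and certify that its loss is at most $C$. The sample and the level are unchanged, and no measure of complexity enters (Theorem 1).

Second, for bounded expected losses, drift-proofness characterizes certificates up to sample splitting. The larger of two independent drift-proof $1-\alpha$ bounds is a $1-2\alpha$ certificate. Conversely, every certificate is matched by a drift-proof bound, up to the sampling error of a single mean (Theorem 2).

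Third, there is a sharp trade-off between drift tolerance and the data needed to act. On a sample space with $d+1$ points, a bound that tolerates $b$ nats of drift can be acted on after multiplying the sample size by order $1+\sqrt{d/(1+b)}$ (Theorem 3). The case $b=0$ covers every valid confidence bound. The square-root factor is necessary in treatment targeting, for $n$ at least of order $d^2$ (Theorem 4).

The closest earlier reduction is that of Kothari and Livni (2018); see also Vadhan (2017). They turn an $n$-observation test of the null that labels are pure noise into a learner that uses order $n^3$ observations. Their reduction preserves computational efficiency, which mine need not. Jia and Polyanskiy (2025) prove a related square-root comparison between testing and estimation in orthosymmetric Gaussian models.

The proofs combine two known ideas. Tests valid against adaptive adversaries can be represented by betting strategies (Ville, 1939; Shafer and Vovk, 2019; Ramdas et al., 2022), and Rakhlin and Sridharan (2017) give a parallel equivalence between martingale tail bounds and regret bounds. Averaging the moves of a sequential strategy is the online-to-batch conversion (Cesa-Bianchi, Conconi and Gentile, 2004). Zhao (2026) builds tests of convex nulls from an online search for separating half-spaces. I go the other way and extract the half-space from a given test.

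Section 2 states the main results. Section 3 gives illustrations, including the lower bound, and Section 4 treats e-values. Proofs are in the appendix.

## 2. From confidence bounds to P-certified decisions

The data $Y=(X_1,\dots,X_n)$ are i.i.d. draws from a distribution $\theta\in\Theta$ on a standard Borel space $\mathcal X$. Write $\theta[f]=\int f\,d\theta$, and let $D(\cdot\|\cdot)$ be the Kullback–Leibler divergence. Fix $\alpha\in(0,1)$. The following assumption is maintained everywhere except in Proposition 1.

**Assumption 1.** $\Theta$ is a convex set of distributions dominated by a $\sigma$-finite measure. The action set $\mathcal A$ is a compact, convex, metrizable subset of a topological vector space. The loss $L(a,\theta)\in\mathbb R$ is convex and continuous in $a$. It is concave in $\theta$ and continuous in total variation.

The leading case is a bounded expected loss $L(a,\theta)=\theta[\ell(a,\cdot)]$, where $a$ is a lottery over any finite collection of policies.

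For a set $H\subseteq\Theta$, an *as-if action* minimizes $\sup_{\theta\in H}L(a,\theta)$, with $\sup\emptyset=-\infty$. If $H$ is convex, the minimax theorem of Sion (1958) gives
$$\min_{a\in\mathcal A}\sup_{\theta\in H}L(a,\theta)=\sup_{\theta\in H}V(\theta). \tag{2}$$
The hypothesis that every action has loss above $r$ is the convex set
$$K_r=\{\theta\in\Theta:V(\theta)>r\}.$$

**Definition 1 (Drift).** A *drift in* $K\subseteq\Theta$ is a law for $Y$ under which $X_t$, given the past, has distribution $\theta_t=\theta_t(X_1,\dots,X_{t-1})\in K$. It has *size at most* $b\in[0,\infty]$ if some fixed center $\vartheta\in K$ satisfies $\sum_{t\le n}D(\theta_t\|\vartheta)\le b$ on every history.

**Definition 2 (Tolerance).** A test $\varphi(Y)\in\{0,1\}$ is a *level-$\alpha$ test of $K$ with tolerance $b$* if it rejects with probability at most $\alpha$ under every drift in $K$ of size at most $b$. A real statistic $\hat V(Y)$ is a *$1-\alpha$ bound with tolerance $b$* if $\mathbf 1\{\hat V\le r\}$ is such a test of $K_r$ for every $r$. A test or bound with tolerance $\infty$ is *drift-proof*.

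Tolerance zero is ordinary validity: $P_\theta\{V(\theta)\le\hat V\}\ge1-\alpha$ for all $\theta$. Drift serves only as a diagnostic for the inference procedure. The certificates below are all statements about i.i.d. data.

### 2.1 Drift-proof inference

**Theorem 1.** *Fix $C\in\mathbb R$, and let $\varphi$ be a drift-proof level-$\alpha$ test of $K_C$. There is a convex $1-\alpha$ confidence set, computed from the same data, whose as-if decision $(\delta,R)$ satisfies (1) and has $R(Y)\le C$ whenever $\varphi(Y)=1$.*

Here $R$ is the worst-case loss of $\delta$ over the confidence set. In the adoption problem of Andrews and Chen, $C$ is the cost of a default action. Theorem 1 says that a decision-maker can leave the default, with a certified alternative in hand, every time the test rejects.

The construction is explicit. Given a nonempty $K\subseteq\Theta$ and a bounded statistic $w(Y)\ge0$, set
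$$W_n=w,\qquad W_{t-1}(x_{<t})=\sup_{q\in K}q[W_t(x_{<t},\cdot)]. \tag{3}$$
Along the observed path, define
$$f_t(x)=\frac{W_t(X_{<t},x)}{W_{t-1}(X_{<t})},\qquad \bar f=\frac1n\sum_{t=1}^nf_t,\qquad H(Y)=\{\theta\in\Theta:\theta[\bar f]>1\}. \tag{4}$$
The conventions are $0/0=1$ and $u/0=\infty$ for $u>0$. Each $f_t$ is a bet on one observation that is at best fair under every member of $K$. The half-space $H$ collects the distributions under which the average bet is favorable.

**Lemma 1.** *$H(Y)$ is convex and disjoint from $K$. For every $\theta\in\Theta$,*
$$E_\theta\big[w(Y)\,\mathbf 1\{\theta\notin H(Y)\}\big]\le\sup_{Q\text{ a drift in }K}E_Q[w(Y)].$$

The inequality holds for $\theta$ outside the null as well as inside it. If the average bet is unfavorable under $\theta$, then large winnings are improbable under $\theta$, even when some of the individual bets are favorable.

Theorem 1 fixes the threshold in advance. A second sample lets the data choose it, and also yields a converse.

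**Theorem 2.**

*(a) Let $\hat V$ be a drift-proof $1-\alpha$ bound, and let $Y,Y'$ be independent samples of size $n$. There is an action $\delta(Y,Y')$ for which $R=\max\{\hat V(Y),\hat V(Y')\}$ is a $1-2\alpha$ P-certificate.*

*(b) Suppose $L(a,\theta)=\theta[\ell(a,\cdot)]$ with $\ell$ measurable and valued in $[0,1]$. Let $(\delta,R)$ be a $1-\alpha$ P-certified decision on $n$ observations. There is a drift-proof $1-\alpha$ bound $\hat V$ on $2n$ observations such that, for all $\theta$,*
$$P_\theta\Big\{\hat V\le R+\sqrt{2\log(1/\alpha)/n}\Big\}\ge1-2\alpha.$$

In part (a), $P_\theta(R>r)\le2P_\theta(\hat V>r)$ for all $\theta$ and $r$. Up to these losses, the search for tight certificates is the search for tight drift-proof bounds on the scalar $V(\theta)$. An analyst can solve the latter problem without proposing any decision rule.

### 2.2 The cost of acting on other inferences

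Not every valid bound is drift-proof. A statistic that measures heterogeneity by correlating two halves of a sample can be inflated by a drift that follows the noise in the first half. The next result limits how far such a bound can run ahead of our ability to act.

**Theorem 3.** *Suppose $\mathcal X$ has $d+1\ge2$ points and $\Theta$ is closed. Let $\hat V$ be a $1-\alpha$ bound on $n$ observations with tolerance $b\in[0,\infty]$, and let $0<\epsilon<1-\alpha$. There is an action $\delta$, computed from an independent sample of size*
$$N\le c_0\,\epsilon^{-3}\,n\left(1+\sqrt{\frac{d}{1+b}}\right),$$
*such that $P_\theta\{L(\delta,\theta)\le\hat V(Y)\}\ge1-\alpha-\epsilon$ for all $\theta$. The constant $c_0$ is universal.*

The reported number $\hat V(Y)$ is not adjusted. For comparison, estimating an unrestricted $\theta$ to Hellinger accuracy $n^{-1/2}$ takes order $nd$ observations. Acting on any $n$-observation bound takes at most order $n\sqrt d$.

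The proof adds to (3) a penalty for drifting away from a center. Each batch of data then either supplies a favorable bet against the null or moves the center toward the truth. A pilot estimate limits how often the second outcome can occur.

## 3. Illustrations

Consider a trial with $p$ equally likely groups. An observation is $X=(I,O)$, where $I$ is uniform on $\{1,\dots,p\}$ and $O\in\{-1,1\}$ has conditional mean $\tau_I$. For instance, $O$ may be the product of a randomized treatment sign and a binary outcome sign, so that $\tau_i$ is the treatment effect in group $i$. The model $\tau\in[-1,1]^p$ is convex.

### 3.1 Global tests and inference on winners

Let an action be a lottery over groups, with loss $-a'\tau$, and take $C=0$. The null says that every effect is negative.

Any test that is nondecreasing in each $O_t$ and has level $\alpha$ at $\tau=0$ is drift-proof. Indeed, the outcomes under a drift in the null can be coupled to lie below the outcomes under $\tau=0$. Theorem 1 therefore attaches a certified lottery to every monotone global test.

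The Gaussian model used for inference on winners is not a convex set of distributions. A continuous-time version of the argument covers it.

**Proposition 1.** *Let $Y\sim N(\theta,\Sigma)$ in $\mathbb R^p$, with $\Sigma$ known and nonsingular. Let $\varphi(Y)\in\{0,1\}$ be nondecreasing in each coordinate, with $0<P_0(\varphi=1)\le\alpha$. There is a probability vector $\delta$, depending on $Y$ and on independent simulation noise, such that*
$$P_\theta\{\varphi(Y)=1,\ \delta'\theta\le0\}\le\alpha\quad\text{for all }\theta\in\mathbb R^p.$$

This applies to Fisher's combination of one-sided p-values, calibrated at $\theta=0$, and to any other monotone combination. Such a test may reject when no individual effect is significant. Its rejection still certifies a specific lottery as beneficial, even if some of the options are very harmful.

### 3.2 Treatment targeting

Now let $a\in[-1,1]^p$ assign each group to one of two treatments, with interior values denoting randomization. Relative to random assignment, the loss is $L(a,\tau)=-a'\tau/p$. Hence $V(\tau)=-\|\tau\|_1/p$.

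**Theorem 4.** *For every $\alpha\in(0,1)$ there is $c>0$ with the following property. In the targeting problem with any $p\ge1$, $b\ge0$ and $n\ge25p^2$, there is a $1-\alpha$ bound $\hat V(Y)$ with tolerance $b$ such that every possibly randomized rule $\delta$ that uses $Y$ and further observations, at most $cn\sqrt{p/(1+b)}$ in total, satisfies*
$$\inf_\tau P_\tau\{L(\delta,\tau)\le\hat V(Y)\}<\tfrac12 .$$

Here $d=2p-1$, so the dependence on both $d$ and $b$ in Theorem 3 is optimal. With $b=0$, a study can validly report a gain from targeting that no rule can reliably deliver without order $\sqrt p$ times as much data.

## 4. E-values

Lemma 1 also applies to graded evidence.

**Proposition 2.** *Let $\mathsf E(Y)\ge0$ be bounded, with expectation at most one under every drift in $K_C$. There is an action $\delta(Y)$ such that*
$$E_\theta\big[\mathsf E(Y)\,\mathbf 1\{L(\delta(Y),\theta)>C\}\big]\le1\quad\text{for all }\theta\in\Theta.$$

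Evidence against the claim that every action is worse than the default is thus equally strong evidence against the claim that the recommended action is worse. The recommendation does not depend on a significance level. If losses and $C$ lie in $[0,1]$, a decision-maker who adopts it with probability $\min\{1,\alpha\mathsf E\}$ has expected loss at most $C+\alpha(1-C)$.

## 5. Conclusion

In convex problems, the gap between inference on the optimal loss and certified decisions comes from reliance on a constant sampling distribution. A test that does not rely on it already contains a decision. On finite sample spaces, a bound that does rely on it can be acted on at a worst-case cost determined by the dimension and the drift tolerance.

The results have two main limitations. The recursion (3) may be expensive to compute. The exact same-sample statement is for a fixed threshold, and for data-dependent certificates I use additional observations.

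## Appendix A. Proofs

*Measurability.* Since $\Theta$ is separable in total variation, it has a countable subset that is dense in $\Theta$ and in $K_r$ for each rational $r$, hence in every $K_r$. The suprema in (3) may be taken over this subset. So may the supremum of $L(a,\cdot)$ over $H$, which is relatively open. All objects are therefore jointly measurable in $(r,Y)$, and as-if actions can be selected measurably from the compact set $\mathcal A$.

### Proof of Lemma 1

Convexity is immediate. By (3), $q[f_t]\le1$ for all $q\in K$. This includes the case $W_{t-1}=0$, in which $f_t=1$ $q$-almost surely. Hence $H\cap K=\emptyset$.

Choosing near-maximizers in (3) at every history gives a drift under which $E[w]$ is arbitrarily close to $W_0$. Thus $W_0\le\sup_QE_Q[w]$.

Fix $\theta\in\Theta$ and let
$$M=\prod_{t=1}^n\frac{f_t(X_t)}{\theta[f_t]},$$
where a factor is set to zero if $\theta[f_t]\in\{0,\infty\}$. The function $f_t$ depends only on $X_{<t}$, so $E_\theta M\le1$.

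Consider the event $\{w>0,\ \theta\notin H\}$. On it, every $\theta[f_t]$ is finite, so almost surely every $f_t(X_t)$ is finite. Since $W_n>0$, backward induction shows that every $W_t$ along the path is positive. Hence $f_t(X_t)>0$, and almost surely $\theta[f_t]>0$. The product telescopes, and the arithmetic–geometric mean inequality gives
$$w=W_0\prod_tf_t(X_t)=W_0M\prod_t\theta[f_t]\le W_0M\,\theta[\bar f]^{\,n}\le W_0M.$$
Taking expectations proves the lemma. ∎

### Proofs of Theorem 1 and Proposition 2

If $K_C$ is empty, use the as-if decision for $\Theta$ and apply (2). Otherwise apply Lemma 1 with $K=K_C$. Since $V\le C$ on $H$, equation (2) shows that the as-if action for $H$ has loss at most $C$ throughout $H$. Taking $w=\mathsf E$ proves Proposition 2.

For Theorem 1, take $w=\varphi$. Report the set $H$ if $\varphi=1$ and $\Theta$ otherwise. By Lemma 1, this set misses $\theta$ with probability at most $\alpha$, so its as-if decision satisfies (1). ∎

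### Proof of Theorem 2

(a) Let $\delta_r$ be the action that Theorem 1 attaches to the test $\mathbf 1\{\hat V\le r\}$. For each fixed $r$,
$$P_\theta\{\hat V(Y)\le r,\ L(\delta_r(Y),\theta)>r\}\le\alpha. \tag{5}$$
Choose $\delta_{\hat V(Y')}(Y)$ if $\hat V(Y)\le\hat V(Y')$, and $\delta_{\hat V(Y)}(Y')$ otherwise. Conditioning on $Y'$ and applying (5) with $r=\hat V(Y')$ shows that the first case occurs and the certificate fails with probability at most $\alpha$. The second case is symmetric.

(b) Compute $(\delta,R)$ from the first $n$ observations. With $u=\sqrt{\log(1/\alpha)/(2n)}$, set
$$\hat V=\frac1n\sum_{t=n+1}^{2n}\ell(\delta,X_t)+u.$$
Under a drift in $K_r$, each summand has conditional mean $L(\delta,\theta_t)\ge V(\theta_t)>r$. The Azuma–Hoeffding inequality gives $P(\hat V\le r)\le e^{-2nu^2}=\alpha$.

Under i.i.d. sampling, Hoeffding's inequality gives $\hat V\le L(\delta,\theta)+2u$ with probability at least $1-\alpha$. Combine this with (1). ∎

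### Proof of Theorem 3

Replacing $b$ by $\min\{b,d\}$ changes the claimed bound by at most a factor of two, so assume $b<\infty$. Set
$$\eta=\epsilon/8,\qquad \bar b=\max\{b,2\eta^2\},\qquad\lambda=\eta/\bar b,$$
$$N_0=\Big\lceil n\sqrt{d/\bar b}\Big\rceil,\qquad J=\Big\lceil8\eta^{-2}\Big(\log(1/\eta)+\sqrt{d/\bar b}\Big)\Big\rceil.$$
Steps 1–5 prove the following.

**Claim.** For each $r$, there is a rule $\delta_r$ using $N_0+nJ$ observations such that $P_\theta\{L(\delta_r,\theta)\le r\}\ge1-3\eta$ whenever $P_\theta(\hat V\le r)\ge\alpha+2\eta$.

If $K_r$ is empty, the claim follows from (2). Otherwise let $K$ be the closure of $K_r$, let $S$ be the union of the supports of its members, and let $\varphi=\mathbf 1\{\hat V\le r\}$.

*Step 1: every drift in $K$ of size at most $\bar b$ rejects with probability at most $\alpha+\eta$.*

Take a drift in $K$ of size at most $b$. Mix each $\theta_t$, and the center, with weight $s>0$ on a fixed member of $K_r$. Since $V$ is concave and upper semicontinuous, the mixtures lie in $K_r$. Joint convexity of $D$ keeps the size at most $b$. Letting $s\to0$ shows that the original drift rejects with probability at most $\alpha$.

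This settles the case $\bar b=b$, and it gives level $\alpha$ under i.i.d. sampling from any member of $K$. If $\bar b=2\eta^2$, the chain rule and Pinsker's inequality put a drift of size at most $\bar b$ within total variation $\eta$ of i.i.d. sampling from its center.

*Step 2: penalized bets.*

Given a center $\vartheta\in K$ that is positive on $S$, define
$$W_n=1+\eta\varphi,\qquad W_{t-1}(x_{<t})=\max_{q\in K}\frac{q[W_t(x_{<t},\cdot)]}{1+\lambda D(q\|\vartheta)}.$$
Taking $q=\vartheta$ shows that all $W_t\ge1$. With $f_t$ and $\bar f$ as in (4),
$$q[\bar f]\le1+\lambda D(q\|\vartheta)\quad\text{for all }q\in K. \tag{6}$$

The maximizers define a drift $Q$ with
$$W_0=E_Q\Big[(1+\eta\varphi)\Big/\prod_t(1+\lambda D_t)\Big],\qquad D_t=D(\theta_t\|\vartheta).$$
When $\sum_tD_t>\bar b$, the denominator is at least $1+\eta$. Therefore $W_0\le1+\eta\,Q(\varphi=1,\ \sum_tD_t\le\bar b)$.

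Modify $Q$ by switching permanently to $\vartheta$ just before the running sum would exceed $\bar b$. This is possible because $D_t$ is known before $X_t$ is drawn. The new drift has size at most $\bar b$ and agrees with $Q$ on $\{\sum_tD_t\le\bar b\}$. By Step 1,
$$W_0\le1+\eta(\alpha+\eta). \tag{7}$$

*Step 3: the first center.*

From $N_0$ observations with counts $n_x$, form $\hat\theta(x)=(n_x+1)/(N_0+d+1)$. For $\theta(x)>0$, the binomial distribution satisfies $E[(n_x+1)^{-1}]\le\{(N_0+1)\theta(x)\}^{-1}$. Hence
$$E_\theta D(\theta\|\hat\theta)\le E_\theta\sum_x\frac{\theta(x)^2}{\hat\theta(x)}-1\le\frac d{N_0}. \tag{8}$$

Let $\vartheta_1$ maximize $\sum_{x\in S}\hat\theta(x)\log q(x)$ over $q\in K$. This is the reverse information projection used by Grünwald, de Heide and Koolen (2024). Some member of $K$ is positive on $S$, so $\vartheta_1$ is too. The first-order condition gives
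$$q[\hat\theta/\vartheta_1]\le\hat\theta(S)\le1\quad\text{for all }q\in K. \tag{9}$$

*Step 4: moving the center.*

For $j=1,\dots,J$, apply Step 2 with center $\vartheta_j$ to a fresh batch of $n$ observations. Call the resulting bets $f_{jt}$, their average $\bar f_j$, and the test outcome $\varphi_j$. Then take a mirror-ascent step (Beck and Teboulle, 2003):
$$\vartheta_{j+1}=\arg\max_{q\in K}\big\{q[\bar f_j]-\lambda D(q\|\vartheta_j)\big\}.$$
The maximizer is positive on $S$, since otherwise the directional derivative toward $\vartheta_j$ would be $+\infty$. Its first-order condition and (6) give, for all $q\in K$,
$$q\Big[\bar f_j-\lambda\log\frac{\vartheta_{j+1}}{\vartheta_j}\Big]\le\vartheta_{j+1}[\bar f_j]-\lambda D(\vartheta_{j+1}\|\vartheta_j)\le1. \tag{10}$$

Define $\psi=+\infty$ off $S$, and on $S$ let
$$\psi=\sum_{j=1}^J(\bar f_j-1)-\lambda\log\frac{\vartheta_{J+1}}{\vartheta_1}+\lambda\Big(\frac{\hat\theta}{\vartheta_1}-1\Big).$$
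Summing (10) and using (9) shows that $q[\psi]\le0$ on $K$. So $H=\{\theta'\in\Theta:\theta'[\psi]>0\}$ is convex and disjoint from $K_r$. Let $\delta_r$ be its as-if action. By (2), $\delta_r$ has loss at most $r$ throughout $H$.

*Step 5: $H$ contains $\theta$ with probability at least $1-3\eta$.*

If $\theta$ puts mass outside $S$, then $\theta\in H$ surely. Otherwise, the inequalities $u-1\ge\log u$ and $D(\theta\|\vartheta_{J+1})\ge0$ give
$$n\,\theta[\psi]\ge\sum_{j,t}\log\theta[f_{jt}]-n\lambda D(\theta\|\hat\theta). \tag{11}$$
Suppose $P_\theta(\varphi=1)\ge\alpha+2\eta$. Each of the following fails with probability at most $\eta$.

1. $\sum_{j,t}\log\theta[f_{jt}]\ge\sum_{j,t}\log f_{jt}(X_{jt})-\log(1/\eta)$. This is Markov's inequality for the mean-one product $\prod_{j,t}f_{jt}(X_{jt})/\theta[f_{jt}]$.
2. $J^{-1}\sum_j\varphi_j\ge\alpha+7\eta/4$. This is Hoeffding's inequality, since $e^{-J\eta^2/8}\le\eta$.
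3. $n\lambda D(\theta\|\hat\theta)\le nd/(\bar bN_0)\le\sqrt{d/\bar b}$. This follows from (8) and Markov's inequality.

Within each batch the realized bets multiply to $W_n/W_0$. By (7) and item 2,
$$\sum_{j,t}\log f_{jt}(X_{jt})\ge\sum_j\Big\{\eta\varphi_j-\frac{\eta^2}2-\eta(\alpha+\eta)\Big\}\ge\frac{J\eta^2}4.$$
Thus (11) is at least $J\eta^2/4-\log(1/\eta)-\sqrt{d/\bar b}>0$. This proves the claim.

*Step 6: choosing $r$.*

Compute $\hat V$ on $J_0=\lceil\log(2/\eta)/(2\eta^2)\rceil$ further batches. Let $\hat r$ be the smallest value at which their empirical distribution function reaches $\alpha+3\eta$. Let $F$ be the distribution function of $\hat V$ under $\theta$.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the two functions are uniformly within $\eta$ except with probability $2e^{-2J_0\eta^2}\le\eta$. In that case $F(\hat r)\ge\alpha+2\eta$ and $F(\hat r-)\le\alpha+4\eta$.

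Output $\delta=\delta_{\hat r}$. Given such an $\hat r$, its loss exceeds $\hat r$ with probability at most $3\eta$. Also $\hat V(Y)<\hat r$ with probability at most $\alpha+4\eta$. The total error is at most $\alpha+8\eta=\alpha+\epsilon$.

Finally, $N=N_0+n(J+J_0)$ and $\bar b\ge\eta^2(1+b)$, which gives the stated bound. ∎

### Proof of Theorem 4

Write $|\cdot|$ for the Euclidean norm. I use three standard facts.

* **(F1)** There is a universal $\kappa\in(0,1]$ such that every $\mathbb R^p$ has a subspace $G$ of dimension at least $p/2$ on which $\|x\|_1\ge\kappa\sqrt p\,|x|$ (Kashin, 1977).
* **(F2)** If $U$ is uniform on the unit sphere of a $k$-dimensional subspace and $|u|\le1$, then $P(u'U\ge t)\le e^{-kt^2/2}$ for $0<t<1$ (Ball, 1997, Lemma 2.2).
* **(F3)** For laws $P,Q$ and an event $B$, $P(B)\le\{D(P\|Q)+\log2\}/\log\{1/Q(B)\}$. This is the data-processing inequality applied to $\mathbf 1_B$.

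Since $Y$ already has $n$ observations, the claim is vacuous unless $1+b\le c^2p$. Set
$$s=4(1+b)/\alpha,\qquad\rho=(sp)^{1/4},\qquad\Gamma=56/\kappa.$$
Take $c$ small enough that $\Gamma^4s\le p$. Then $s\le p$, $\sqrt s\le\rho$ and $\Gamma\rho\le\sqrt p$.

Let $m=\lfloor n/2\rfloor\ge12p^2$, and rescale the parameter as $\mu=\sqrt{m/p}\,\tau$. Then
$$L(a,\tau)=-\frac{a'\mu}{\sqrt{mp}},\qquad V(\tau)=-\frac{\|\mu\|_1}{\sqrt{mp}}.$$

*Step 1: estimating two norms.*

From two disjoint sets of $m$ observations, form $Z_j=\sqrt{p/m}\sum_tO_te_{I_t}=\mu+\xi_j$ for $j=1,2$, where $e_i$ is the $i$th coordinate vector. For a unit vector $u$, the variable $u'\xi_j$ is a sum of $m$ independent centered terms. Each is bounded by $2\sqrt{p/m}$ and has variance at most $1/m$. Since $e^z\le1+z+z^2$ for $|z|\le1$, Chernoff's bound gives
$$P(u'\xi_j>2\sqrt v)\le e^{-v}\quad\text{for }0<v\le3p. \tag{12}$$
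Applying (12) with $v=3p$ on a $\tfrac12$-net of the sphere with at most $5^p$ points shows that $|\xi_1|\le7\sqrt p$, except with probability $e^{-p}\le e^{-s}$.

Let $\Pi$ be the orthogonal projection onto $G$ or onto $G^\perp$. Put $x_\Pi=|\Pi\mu|$ and $y_\Pi=\sqrt{(Z_1'\Pi Z_2)_+}$. Apply (12) with $v=s$ to both signs of $\mu'\Pi\xi_1$, of $\mu'\Pi\xi_2$ and, given $\xi_1$, of $\xi_1'\Pi\xi_2$. Outside an event of total probability at most $13e^{-s}$, both projections satisfy
$$|y_\Pi^2-x_\Pi^2|\le4\rho x_\Pi+14\rho^2.$$
For $x,y\ge0$ we have $|y^2-x^2|\ge|y-x|\max\{x,|y-x|\}$. It follows that
$$|y_\Pi-x_\Pi|\le7\rho. \tag{13}$$

*Step 2: the bound.*

Define
$$\hat V=-\frac{\kappa y_G-y_{G^\perp}-14\rho}{\sqrt m}.$$
By (F1) and the triangle inequality, $\|\mu\|_1/\sqrt p\ge\kappa x_G-x_{G^\perp}$. So (13) implies $\hat V\ge V(\tau)$.

Let $Q$ be a drift in $K_r$ of size at most $b$, with center $\vartheta$. Then $D(Q\|\vartheta^n)\le b$ and $\vartheta^n(\hat V\le r)\le13e^{-s}$. By (F3),
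$$Q(\hat V\le r)\le\frac{b+\log2}{s-\log13}\le\alpha.$$
Thus $\hat V$ is a $1-\alpha$ bound with tolerance $b$.

*Step 3: no rule delivers it.*

Draw $\mu$ uniformly from the sphere of radius $\Gamma\rho$ in $G$. This is allowed because $|\tau|\le p/\sqrt m\le1$. Under (13),
$$-\sqrt m\,\hat V\ge\kappa\Gamma\rho-28\rho=\kappa|\mu|/2.$$
Hence $L(\delta,\tau)\le\hat V$ requires either the failure of (13) or the event
$$B=\{\delta'\mu/\sqrt p\ge\kappa|\mu|/2\}.$$
The first has probability at most $13e^{-4}<1/4$.

Let $N\le cn\sqrt{p/(1+b)}$ be the total sample size. Compare the joint law of $\mu$ and the data with the law under which $\mu$ has the same distribution but the data come independently from $\tau=0$. One observation contributes divergence at most $|\tau|^2/p=|\mu|^2/m$. Since $n\le3m$, the total divergence is at most
$$N\Gamma^2\rho^2/m\le6\Gamma^2cp/\sqrt\alpha.$$
Under the second law, $\delta$ is independent of $\mu$ and $|\delta|\le\sqrt p$. By (F2), $B$ then has probability at most $e^{-\kappa^2p/16}$.

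By (F3) and $1/p\le c^2$, the probability of $B$ under the first law is at most
$$16\kappa^{-2}\big(6\Gamma^2c/\sqrt\alpha+c^2\log2\big).$$
This is below $1/4$ for small $c$. The average over $\tau$ of $P_\tau\{L(\delta,\tau)\le\hat V\}$ is therefore below $1/2$. ∎

### Proof of Proposition 1

Add to $tY$ an independent Brownian bridge with covariance matrix $\Sigma$. The result $(Y_t)_{t\le1}$ is a Brownian motion with drift $\theta$, covariance $\Sigma$ and endpoint $Y$.

For $t<1$, let $u(t,y)=E\,\varphi(y+\zeta_t)$, where $\zeta_t\sim N(0,(1-t)\Sigma)$. This function is smooth, positive and nondecreasing in $y$, and it solves the backward heat equation. Put $U_t=u(t,Y_t)$ and $g_t=\nabla_y\log u(t,Y_t)$, which has nonnegative coordinates. Itô's formula gives $dU_t=U_t\,g_t'\,dY_t$.

Under $\theta=0$, $U$ is a martingale with $U_0\le\alpha$, and $U_t\to\varphi(Y)$ almost surely. A stochastic exponential tends to zero when the quadratic variation of its exponent diverges. So on $\{\varphi=1\}$ the vector $\Lambda=\int_0^1g_t\,dt$ is finite. It is also nonzero there, because $U$ moves from $U_0<1$ to $1$. These almost-sure statements hold under every $\theta$, since the laws of the path are equivalent.

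On rejection, let $\delta=\Lambda/\|\Lambda\|_1$. Otherwise choose $\delta$ arbitrarily. Under $\theta$,
$$M_t=\frac{U_t}{U_0}\exp\Big(-\int_0^tg_v'\theta\,dv\Big)$$
is a positive local martingale starting at one, so its limit has mean at most one. On $\{\varphi=1,\ \delta'\theta\le0\}$ that limit is at least $1/\alpha$. Markov's inequality completes the proof. ∎
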